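# The Optimal Packet Delay Exponent of Many-User Random Beamforming: A Threshold at $K/M$ Slots and a Barrier for Queue-Driven Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-user MIMO downlink with $K$ users, Chen and Lau obtained a decay rate of order $\log K$ for the tail of the longest queue, and used it as a measure of worst case delay. This paper determines what is achievable for the packet delay itself. We consider random beamforming with $M$ beams, one user per beam per slot, $N$ antennas per user, i.i.d. Rayleigh fading, and symmetric Poisson traffic of fixed total rate. At most $S$ users feed back per slot. As $K\ge S\to\infty$, we find the best exponent of the probability that the oldest packet has waited $D$ slots, outside a window around $D=K/M$. Below the window, the exponent is $K$ times an explicit bounded function of $MD/K$, up to $o(K)$. Above it, the exponent is asymptotic to $\min\{(MD-K)\,c\log c,\ MND\log\log K\}$, where $c=(\log\log S)/L$ and $L$ is the packet length. One two-timescale scheduler attains both expressions without knowing $D$. In contrast, every time-homogeneous scheduler that carries only the queue lengths from one update period of fixed length to the next has exponent $O(D)$, uniformly in $K$ and $S$. This class contains the Chen–Lau algorithm, whose packet delay decay rate can therefore be improved by an unbounded factor.

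## I. Introduction

A base station (BS) with $M$ antennas can serve $M$ users at once on random orthogonal beams. If $S$ users report their channel state information (CSI), the sum rate grows as $M\log\log S$ [2]. For bursty traffic, Chen and Lau [1] proposed to select the reporting users from the queue lengths on a slow timescale, and to assign the beams by queue-weighted rate in every slot. For Poisson arrivals and i.i.d. fading, they gave a lower bound $(1-\epsilon)\log K+O(1)$ on the large deviation decay rate of the longest queue.

Their passage from queue length to delay rests on Little's law, which concerns averages. A real-time application depends on the tail of the time that a packet waits. It is natural to ask how small this tail can be made in the model of [1], and whether scheduling by queue lengths comes close.

Several lines of work bear on this question. Optimal queue overflow exponents for a fixed number of users are known with full CSI [3], [4] and with CSI from disjoint subsets of users [5]. The time needed to reach every backlogged user of a fading broadcast channel is studied in [6], and [7] combines asymptotically maximal throughput with a hard delay constraint in a single-antenna downlink. Delay violation in a multi-antenna downlink with a superframe schedule is analyzed in [8].

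Two further works are closest to ours. Neely [9] counted nonempty queues to show that residual packets can force a mean delay linear in the number of users. Sharma and Lin [10] and Ji, Gupta, Lin and Shroff [11] obtained optimal packet delay rate functions for ON-OFF channels, when the number of channels grows with the number of users. They also pointed out that short queues need not give short delays. To our knowledge, the optimal packet delay exponent has not been determined for a fixed number of beams, many users and limited feedback. Two difficulties arise.

- **Challenges in the converse.** Multi-user diversity raises the rate of a beam, but the extra rate is wasted on a user who holds one packet. The bottleneck may be the number of beams, their rate, or the channel of a single user. A limit $D\to\infty$ at fixed $K$ does not see the first of these.
- **Challenges in scheduler design.** Service must be nearly first-come first-served, yet opportunistic. A user in a long fade must be watched in every slot without holding up the others.

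In this paper we prove matching bounds for i.i.d. Rayleigh fading and symmetric Poisson traffic of fixed total rate. Let $e^{-\Gamma^*}$ be the smallest long-run probability that the oldest packet has age at least $D$. Let $c=(\log\log S)/L$, where $L$ is the packet length. For each fixed $\delta>0$, as $K\ge S\to\infty$,

$$
\Gamma^*=\begin{cases}
K\,\Phi(MD/K)+o(K), & MD\le(1-\delta)K,\\[2pt]
(1+o(1))\min\{(MD-K)\,c\log c,\ MND\log\log K\}, & MD\ge(1+\delta)K,
\end{cases}\tag{1}
$$

uniformly in $D$, where $\Phi$ is an explicit bounded function. In particular, the best packet delay decay rate per slot with full feedback is asymptotic to $MN\log\log K$.

We also show that queue-driven schedulers (Definition 1) have a decay rate bounded in $K$ and $S$. This class contains the algorithm of [1], so no change to its queue weights or its feedback filter can approach the second line of (1). None of our proofs uses the analysis in [1].

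Section II gives the model and Section III the scheduler. Section IV states the converse, the matching performance bound and the barrier for queue-driven scheduling. Section V evaluates an example, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

Logarithms are natural. The antenna numbers $M,N$, the power $P$, the packet length $L$, the total arrival rate $\lambda$ and the update period $T$ are fixed and positive. Unspecified constants may depend on them.

### A. MU-MIMO Channel and Feedback

**Assumption 1 (Fading).** The channel matrices $H_k(t)\in\mathbb C^{N\times M}$ have $\mathcal{CN}(0,1)$ entries, independent over entries, users and slots. In each slot, orthonormal beams $\phi_1,\dots,\phi_M$ are drawn independently of everything else.

Let $H_k^{(n)}$ be row $n$ of $H_k$. The gains $g_{k,n}^i=|H_k^{(n)}\phi_i|^2$ are i.i.d. exponential with mean one. Hence, as in [2],

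$$
\mathrm{SINR}_{k,n}^i=\frac{g_{k,n}^i}{\sum_{j\ne i}g_{k,n}^j+1/P},\qquad
\Pr(\mathrm{SINR}_{k,n}^i>y)=\frac{e^{-y/P}}{(1+y)^{M-1}}.\tag{2}
$$

Before it sees the channels of slot $t$, the BS polls a list $\mathcal F(t)$ of at most $S\le K$ users. Each polled user reports the best beam and its SINR for each antenna. Let $\gamma_k^i$ be the largest SINR that user $k$ would report for beam $i$, or zero if there is none. In packets per slot, put

$$
r_k^i=\frac1L\log(1+\gamma_k^i),\qquad \bar r_k=\sum_{i=1}^M r_k^i .
$$

Here $L$ is measured in nats and normalized by the number of channel uses in a slot. Each beam is assigned to at most one polled user. The service $R_k(t)$ is the sum of $r_k^i(t)$ over the beams assigned to user $k$.

**Lemma 1 (Tails of the rates).**

(a) There are constants $a_1,a_2>0$ with $a_1x^{MN}\le\Pr(\bar r_k<x)\le a_2x^{MN}$ for $0<x\le1$.

(b) Let $x>0$ and $y=e^{Lx}-1$. Then $\Pr(r_k^i\ge x)\le Ne^{-y/P}$. If $y>1$, then also $\Pr(r_k^i\ge x)\ge e^{-y/P}(1+y)^{1-M}$.

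(c) $\beta\triangleq\Pr\big(r_k^i\in\{0\}\cup[1,\infty)\text{ for all }i\big)>0$.

*Proof.* See Appendix A. ∎

### B. Traffic and Queue Model

**Assumption 2 (Traffic).** The arrivals $A_k(t)$ are Poisson with mean $\lambda/K$. They are independent over $k$ and $t$, and independent of the channels.

These are the channel and traffic distributions of [1, Theorem 5]. The queues start empty and obey

$$
Q_k(t+1)=[Q_k(t)-R_k(t)]^++A_k(t).\tag{3}
$$

Each queue is first-in first-out (FIFO), and a packet may be split over several slots. At the end of slot $t$, a packet that arrived in slot $t'$ has age $t-t'$. Let $W(t)$ be the largest age of an unfinished packet at that time, or zero if there is none.

### C. Schedulers and the Delay Exponent

A *scheduler* $\pi$ is any causal, possibly randomized, rule for choosing the lists and assigning the beams. For an integer $D\ge1$, define

$$
p_\pi(D)=\limsup_{n\to\infty}\frac1n\sum_{t<n}\Pr(W(t)\ge D),\qquad \Gamma_\pi(D)=-\log p_\pi(D).
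$$

The optimal *delay exponent* and the optimal *delay decay rate* are

$$
\Gamma^*(K,S,D)=\sup_\pi\Gamma_\pi(D),\qquad J^*(K,S)=\sup_\pi\liminf_{D\to\infty}\frac{\Gamma_\pi(D)}D .
$$

In [1], feedback is priced on average rather than capped. All such policies are covered by $S=K$.

**Definition 1 (Queue-driven scheduler).** Divide time into blocks of $T$ slots. A scheduler is *queue-driven* if it applies the same rule in every block, and this rule uses only the queue vector at the start of the block, the arrivals and reports observed so far in the block, and fresh randomness. The rule may depend on $K$, $S$, $D$ and the user indices.

Examples are the algorithm of [1] with any feedback price, max-weight and max-SINR scheduling, the exponential rule [3] and Max-Exp [5], with fixed or random tie breaking. Schedulers that keep time stamps or throughput averages are outside this class.

## III. The Age-Aware Two-timescale Scheduling Algorithm

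Stage I of the scheduler groups packets into batches, and Stage II serves the batches in order. Serving batches in order to approximate first-come first-served goes back to the frame based scheduler of [10]. The ticket rule below is the FIFO rule of broadcast scheduling [12], with users in place of pages.

The scheduler has one parameter $m\ge4$, a multiple of $T$. A *frame* has $m$ slots and a *period* has $\tau$ frames. Both are numbered from zero. For large $S$, put

$$
\begin{gathered}
\tau=\lceil K/m^2\rceil,\qquad b=(m-3)M,\qquad h=\lceil K^{1/4}\rceil,\qquad s=\min\{S-1,h\},\\
c'=\frac1L\log\Big(1+\frac P3\log s\Big),\qquad u=\Big\lfloor\frac{\log K}{(\log\log K)^2}\Big\rfloor .
\end{gathered}\tag{4}
$$

Since $S^{1/4}\le s\le S$, we have $c'=c+O(1)$, where $c=(\log\log S)/L$.

### A. Stage I: Tickets and Batches

In each period, the first $h$ packets of a user are *regular*, and any further ones are *express*.

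When a packet of either type arrives for a user who has no open ticket, a ticket is opened for that user. At the start of every frame, the $b$ oldest open tickets are closed, or all of them if there are fewer. Closing a ticket moves all unbatched regular packets of that user into the *regular batch* of the current period. The express packets that arrive in a period form its *express batch*.

At the end of the period, the two batches are released to a regular lane and an express lane, respectively.

### B. Stage II: Polling and Beam Assignment

At the start of a frame, each lane selects its oldest unfinished batch, if any, and works on it throughout the frame.

- **Express lane.** One user with data in the batch is polled. It receives all beams in the first slot of the frame in which $\bar r_k\ge1/u$. Every other slot is available to the regular lane, which therefore has at least $m-1$ slots.
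- **Regular lane, bulk frame.** Each user's data in the batch is cut into chunks of size $c'$, the last possibly smaller. If at least $s$ users have data left, $s$ of them are polled. In each available slot, the beams are taken one at a time. Beam $i$ carries one chunk of one of these users who has $r_k^i\ge c'$ and has not yet been sent a chunk in this frame, if such a user exists.
- **Regular lane, cleanup frame.** If fewer than $s$ users have data left, one of them is polled and receives all beams in the available slots.

At most $s+1\le S$ users are polled, and the list changes only at multiples of $T$. The lanes serve as bookkeeping that determines the beam assignment. Actual transmission is FIFO and at full rate, as in (3).

### C. Properties of the Algorithm

The number of open tickets is a Markov chain, and the same chain will give the converse for short deadlines. For $a>0$ and an integer $b\ge1$, the *occupancy chain* $Y$ on $\{0,\dots,K\}$ moves from $y$ to

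$$
n+\mathrm{Bin}(K-n,\,1-e^{-a/K}),\qquad n=(y-b)^+ .\tag{5}
$$

It is irreducible and aperiodic. Let $\nu_K^{a,b}$ be its stationary law.

For $\rho>0$, let $\vartheta(\rho)$ be the largest root $\theta\ge0$ of $\rho(e^\theta-1)=\theta$. Thus $\vartheta=0$ on $[1,\infty)$, and on $(0,1)$ it is the inverse of $\theta/(e^\theta-1)$. In particular, $\vartheta$ is continuous and nonincreasing, and

$$
\int_0^1\vartheta(\rho)\,d\rho=\int_0^\infty\frac{\theta\,d\theta}{e^\theta-1}=\frac{\pi^2}6 .
$$

For $0\le z\le1$, define

$$
\Phi_\rho(z)=\int_0^z\vartheta\big(\rho(1-x)\big)\,dx,\qquad \Phi=\Phi_{\lambda/M}.\tag{6}
$$

**Lemma 2 (Tail of the occupancy chain).** For fixed $a,b$, as $K\to\infty$,

$$
-\frac1K\log\nu_K^{a,b}(Y>zK)\to\Phi_{a/b}(z),
$$

uniformly for $z$ in compact subsets of $[0,1)$.

*Proof.* See Appendix B. ∎

**Lemma 3 (Delay bound for the algorithm).** Fix $m$. For all sufficiently large $S$, all $K\ge S$, and all integers $D\ge1$ and $w\ge0$, the scheduler above satisfies

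$$
p_\pi(D)\le\nu_K^{m\lambda,b}(Y>bw)+2e^{-(1-1/m)\theta_r(d-w-2\tau)}+2e^{-(1-1/m)\theta_e(d-2\tau)},\tag{7}
$$

where $d=\lfloor D/m\rfloor$, $\theta_r=(m-1)Mc'\log c'$ and $\theta_e=m(MN\log u-\log a_2)$.

*Proof.* See Appendix C. ∎

The ticket wait $w$ does not appear in the last term of (7). Removing it from that term is the purpose of the express lane.

## IV. Large Deviation Analysis of the Worst Case Packet Delay

Assumptions 1 and 2 hold throughout. Write

$$
\Psi=\min\{(MD-K)\,c\log c,\ \ MND\log\log K\}.
$$

### A. A Converse for All Schedulers

**Theorem 1 (Lower bound on the delay tail).** For every $\delta\in(0,1)$ there is $S_0$ such that, for all $K\ge S\ge S_0$, every scheduler $\pi$ satisfies

(i) $\Gamma_\pi(D)\le K\big(\Phi(MD/K)+\delta\big)$ whenever $MD\le(1-\delta)K$;

(ii) $\Gamma_\pi(D)\le(1+\delta)\Psi$ whenever $MD\ge(1+\delta)K$.

*Proof.* See Appendix D. ∎

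**Remark 1 (Three causes of delay).** Part (i) is a large deviation version of the count in [9]: more than $MD$ nonempty queues cannot all be visited in $D$ slots. This cause disappears once $MD\ge K$. The first term of $\Psi$ is the cost of a burst that gives every user one packet and also fills the remaining $MD-K$ beam uses with about $c$ packets each. The second is the cost of giving one user $D/\log K$ packets and keeping its rate below about $1/\log K$ for $D$ slots. A competition between a burst and a starved user also appears in the ON-OFF model of [10], [11].

### B. Optimality of the Age-Aware Algorithm

**Theorem 2 (Matching performance).** For every $\delta\in(0,1)$ there are $m$ and $S_0$ such that, for all $K\ge S\ge S_0$, the scheduler of Section III satisfies, simultaneously for all $D$,

(i) $\Gamma_\pi(D)\ge K\big(\Phi(MD/K)-\delta\big)$ whenever $MD\le K$;

(ii) $\Gamma_\pi(D)\ge(1-\delta)\Psi$ whenever $MD\ge(1+\delta)K$.

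*Proof.* See Appendix E. ∎

Theorems 1 and 2 prove (1). If $\delta$ tends to zero slowly enough as $S$ grows, Theorem 2 gives one scheduler for each $(K,S)$ that attains both lines of (1). Dividing by $D$ and letting $D\to\infty$ gives the next result.

**Corollary 1 (Optimal delay decay rate).** As $K\ge S\to\infty$,

$$
J^*(K,S)=(1+o(1))\,M\min\Big\{\frac1L\log\log S\cdot\log\log\log S,\ \ N\log\log K\Big\}.
$$

These results have the following consequences.

- *A sharp deadline threshold.* The ratio $\Gamma^*/K$ stays bounded if $MD/K$ tends to a limit below one. It tends to infinity if the limit exceeds one.
- *The feedback needed for optimal delay.* We have $J^*\sim MN\log\log K$ exactly when
$$
\log\log S\ge(1-o(1))\,\frac{NL\log\log K}{\log\log\log K}.
$$
Lists of size $K^{o(1)}$ can therefore suffice, while lists of polylogarithmic size do not.
- *The role of the slow timescale.* The converse allows a new list in every slot. Hence a fixed update period $T$ costs nothing at this order.

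### C. A Barrier for Queue-Driven Schedulers

**Theorem 3 (Bounded decay rate).** There is a constant $C=C(M,N,P,L,\lambda,T)$ such that, for all $K>MT$, all $S\le K$ and all $D\ge1$, every queue-driven scheduler satisfies

$$
p_\pi(D)\ge e^{-CD}.
$$

*Proof.* See Appendix F. ∎

**Remark 2 (Size of the gap).** For $MD\ge(1+\delta)K$, the ratio $\Psi/D$ tends to infinity with $S$. In this range, queue-driven schedulers attain a vanishing fraction of the optimal exponent, even with full feedback. The reason is that an old packet, alone in its queue, looks the same as a new one. It can be passed over in block after block at a cost per block that does not grow with $K$.

The gain in packet delay does not require giving up the $\log K$ scaling in the criterion of [1].

**Corollary 2 (Queue length decay rate).** For the scheduler of Theorem 2 and all sufficiently large $S$, the long-run probability that $\max_kQ_k>B$ decays in $B$ at rate at least $\log K-\log\log K-\log(e\lambda)$.

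*Proof.* If $W(t)<D$, every queue holds only packets from the last $D$ slots. By the Chernoff bound for a Poisson variable, the probability in question is at most

$$
p_\pi(D)+K\Big(\frac{e\lambda D}{KB}\Big)^B .
$$

Take $D=\lceil B\log K\rceil$ and let $B\to\infty$. The second term decays at the stated rate. By Theorem 2, the first is at most $e^{-2D}$ for large $S$ and $D$, so it decays faster. ∎

## V. A Numerical Example

If $\lambda\ge M$, then (6) gives $\Phi(z)=0$ for $z\le1-M/\lambda$, and $\Phi(1)=\pi^2M/(6\lambda)$.

The simulations in [1] use $K=40$, $M=4$, $\lambda=7.5$ and slots of 1 ms. For these values, $\Phi(MD/K)$ vanishes up to about 4.7 ms. It rises to about $0.88$ at the threshold $K/M=10$ ms. Thus the threshold lies in the range of practical deadlines.

These numbers only evaluate the limiting formula. The iterated logarithms in (1) grow slowly, and we make no claim about its accuracy at $K=40$.

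## VI. Conclusions

For random beamforming with i.i.d. Rayleigh fading and symmetric Poisson traffic of fixed total rate, we determined the optimal packet delay exponent as $K\ge S\to\infty$, on both sides of a threshold at $K/M$ slots. An age-aware two-timescale scheduler attains it. With enough feedback, its delay decay rate is asymptotic to $MN\log\log K$, whereas every queue-driven scheduler has a bounded rate.

The window $MD=(1+o(1))K$ remains open. Where $\Phi(MD/K)\to0$, our result says only that the exponent is $o(K)$.

## Appendix A: Proof of Lemma 1

(a) We have $\bar r_k\le(P/L)\sum_{n,i}g_{k,n}^i$. The sum has a gamma distribution of shape $MN$, which gives the lower bound.

Conversely, suppose $\bar r_k<x$, and let $y=e^{Lx}-1$. Every antenna reports its largest SINR, so all SINRs of user $k$ are below $y$. With $G_n=\sum_ig_{k,n}^i$, we obtain

$$
\frac{G_n}{G_n+1/P}=\sum_i\frac{\mathrm{SINR}_{k,n}^i}{1+\mathrm{SINR}_{k,n}^i}\le My .
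$$

If $My\le1/2$, this forces $G_n\le2My/P$ for all $n$, an event of probability $O(x^{MN})$. Enlarging $a_2$ covers the remaining $x\le1$.

(b) The upper bound follows from (2) and a union bound over the antennas. At most one beam has SINR above one on a given antenna, and that beam is reported. So (2) for one antenna gives the lower bound.

(c) With positive probability, beam 1 has SINR above $\max\{1,e^L-1\}$ on all antennas. Then $r_k^1\ge1$ and the other rates are zero. ∎

## Appendix B: Proof of Lemma 2

Let $\xi\ge0$ be continuous on $[0,1]$. Put $\Xi(x)=\int_0^x\xi$ and $f(y)=e^{K\Xi(y/K)}$, and let $\mathcal P$ be the transition operator of the chain. Uniformly in $y$, with $x=y/K$,

$$
\frac{\mathcal Pf(y)}{f(y)}=\exp\Big\{a(1-x)(e^{\xi(x)}-1)-\min\{y,b\}\,\xi(x)\Big\}+o(1).\tag{8}
$$

To see this, let $B$ be the binomial variable in (5). For bounded $B$, uniform continuity shows that the increment of $\log f$ is $(B-\min\{y,b\})\xi(x)+o(1)$. The increment never exceeds $B\max\xi$, and $B$ is stochastically dominated by a Poisson variable of mean $a$. Large values of $B$ therefore contribute uniformly little. The binomial moment generating function now gives (8).

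Put $\rho=a/b$, $\theta(x)=\vartheta(\rho(1-x))$ with $\theta(1)=\infty$, and

$$
\psi(x)=a(1-x)(e^{\xi(x)}-1)-b\,\xi(x).
$$

By convexity, $\psi(x)>0$ if $\xi(x)>\theta(x)$, and $\psi(x)<0$ if $0<\xi(x)<\theta(x)$. Fix $z\in(0,1)$ and write $\nu=\nu_K^{a,b}$.

*Lower bound on the probability.* Let $0<\eta<1-z$. Take $\xi=\theta+\eta$ on $[0,z]$, let it fall linearly to zero on $[z,z+\eta]$, and set it to zero afterwards. By (8), for some $\kappa>0$ and all large $K$, we have $\mathcal Pf-f\ge\kappa f\ge\kappa$ on $\{y\le zK\}$. Everywhere, $\mathcal Pf-f\ge-f(K)$. The function $\mathcal Pf-f$ has mean zero under $\nu$, so

$$
\nu(Y>zK)\ge\frac{\kappa}{\kappa+e^{K\Xi(1)}} .
$$

As $\eta\to0$, we have $\Xi(1)\to\Phi_\rho(z)$.

*Upper bound on the probability.* Let $x_0=(1-1/\rho)^+$. If $z\le x_0$, then $\Phi_\rho(z)=0$ and there is nothing to prove.

Otherwise, let $0<\eta<z-x_0$ and take $\xi(x)=(1-\eta)\theta(\min\{x,z\})$. Then $\psi<0$ on $[x_0+\eta,1]$. By (8), there are $\kappa\in(0,1)$ and $C_1$ such that, for large $K$ and all $y$,

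$$
\mathcal Pf(y)\le(1-\kappa)f(y)+C_1e^{K\Xi(x_0+\eta)}.
$$

Taking means under $\nu$ and applying Markov's inequality gives

$$
\nu(Y>zK)\le\frac{C_1}\kappa\, e^{-K(\Xi(z)-\Xi(x_0+\eta))}.
$$

As $\eta\to0$, the difference in the exponent tends to $\Phi_\rho(z)$.

This proves pointwise convergence on $(0,1)$. The functions are nonnegative and nondecreasing in $z$. Their limit is continuous and vanishes at zero. Hence the convergence is uniform on compact subsets of $[0,1)$. ∎

## Appendix C: Proof of Lemma 3

Here $m$ is fixed, and all estimates hold as $S\to\infty$, uniformly in $K\ge S$.

**Step 1: Good frames.** We classify the frames separately for each lane.

- A bulk frame is *good* if, in each of its slots and for each beam $i$, at least $mM$ of the $s$ polled users have $r_k^i\ge c'$.
- A cleanup frame is *good* if its user has $\bar r_k\ge1/h$ in every slot.
- An express frame is *good* if its user has $\bar r_k\ge1/u$ in some slot.

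A frame in which the lane is idle also counts as good. All other frames are *bad*.

Condition on all arrivals and on the channels of earlier frames. This fixes the polled users and leaves the law of the current channels unchanged. By Lemma 1(a), an express frame is bad with probability at most $(a_2u^{-MN})^m=e^{-\theta_e}$. A cleanup frame is bad with probability at most $ma_2/h$.

By Lemma 1(b) and (4), $\Pr(r_k^i\ge c')\ge s^{-1/2}$ for large $S$. The Chernoff bound then shows that a bulk frame is bad with probability at most $mMe^{-\sqrt s/8}$. Since $h\ge s$ and $\theta_r=o(\log s)$, a frame of the regular lane is bad with probability at most $e^{-\theta_r}$.

**Step 2: Work in a batch.** For each lane, we bound the number of good frames spent on batch $j$ by a function $X_j$ of the arrivals. With $\theta$ equal to $\theta_r$ or $\theta_e$ according to the lane, we show that

$$
\mathbb E\,e^{\theta(X_{j-i}+\dots+X_j)}\le e^{(1-1/m)\theta\tau(i+1)},\qquad 0\le i\le j.\tag{9}
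$$

Consider the regular lane. A ticket is closed within $\lceil K/b\rceil\le m^2\tau$ frames. Hence the $B_j$ packets of batch $j$ arrived in periods $j-m^2,\dots,j$, and each user owns at most $(m^2+1)h$ of them. The batch has at most $b\tau$ users, so it has at most $b\tau+B_j/c'$ chunks.

Whenever a beam is assigned in a good bulk frame, fewer than $mM$ users have been sent a chunk in that frame. An eligible user therefore exists, and the frame removes at least $(m-1)M$ chunks. A good cleanup frame removes at least $1/h$ packets or finishes its user, and fewer than $h$ users reach cleanup. We may thus take

$$
X_j=\frac{m-3}{m-1}\,\tau+\frac{B_j}{(m-1)Mc'}+(m^2+1)h^3 .
$$

The sum $B_{j-i}+\dots+B_j$ is at most the number of arrivals in a fixed set of at most $(m^2+1)(i+1)$ periods. By the Poisson moment generating function, the logarithm of the left side of (9) is at most

$$
(i+1)\Big[\frac{m-3}{m-1}\,\theta_r\tau+(m^2+1)\lambda m\tau c'+(m^2+1)h^3\theta_r\Big].
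$$

Since $c'=o(\theta_r)$ and $h^3=o(\tau)$, this proves (9) for the regular lane.

For the express lane, let $A_{k,j}$ count the arrivals of user $k$ in period $j$. A good frame removes at least $1/u$ packets or finishes its user. So we may take $X_j=u\sum_k(A_{k,j}-h)^+$.

For large $K$, the Poisson variable $A_{k,j}$ has mean at most $\lambda$. Also $u\theta_e=O(\log K/\log\log K)$, so $u\theta_e\le\frac18\log K$. Thus

$$
\mathbb E\,e^{u\theta_e(A_{k,j}-h)^+}\le1+K^{-h/8}e^{\lambda K^{1/8}}\le1+\frac1K .
$$

By independence, the left side of (9) is at most $e^{i+1}$. This proves (9) for the express lane.

**Step 3: Time spent in a lane.** We use the standard busy period bound. Suppose batch $j$ is unfinished $x\ge0$ frames after its release. Let $j-i$ be the last batch up to $j$ that found no earlier batch unfinished at its release. The lane has worked on batches $j-i,\dots,j$ in each of the $n=i\tau+x$ frames since that release. If $F$ of these frames are bad, then

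$$
n\le X_{j-i}+\dots+X_j+F .
$$

For each fixed $i$, Step 1 gives $\mathbb E[e^{\theta F}\mid\text{arrivals}]\le2^n\le e^{\theta n/(2m)}$, because $\theta\ge2m$ for large $S$. By (9), Markov's inequality and a union bound over $i$, the probability that batch $j$ is unfinished is at most

$$
\sum_{i\ge0}e^{(1-\frac1m)\theta\tau(i+1)-(1-\frac1{2m})\theta(i\tau+x)}\le2e^{-(1-1/m)\theta(x-\tau)}.\tag{10}
$$

**Step 4: From batches to packet delay.** In each slot, the bookkeeping removes at most $R_k(t)$ from user $k$. By (3) and induction, the actual backlog never exceeds the bookkeeping backlog.

Suppose that, by the end of slot $t$, the bookkeeping has removed all packets that arrived by slot $t-D$. Then each actual backlog is at most that user's arrivals in the last $D$ slots. FIFO service gives $W(t)<D$.

Let slot $t-D$ lie in frame $f$. It therefore suffices that all packets arriving by the end of frame $f$ be removed before frame $f+d$ starts.

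The express packets among them belong to batches up to that of the period containing frame $f$. That batch is released by the start of frame $f+\tau$. So (10) gives the last term of (7).

Let $Y_f$ be the number of open tickets at the end of frame $f$. This is the chain (5) with $a=m\lambda$. If $Y_f\le bw$, all these tickets are closed by the start of frame $f+w$. The regular packets in question then belong to batches up to that of the period containing frame $f+w$. That batch is released by the start of frame $f+w+\tau$. So (10) gives the middle term of (7).

If either release comes after the start of frame $f+d$, the corresponding term exceeds one and the bound is trivial. Finally, the law of $Y_f$ converges to $\nu_K^{m\lambda,b}$, which gives the first term. ∎

## Appendix D: Proof of Theorem 1

**Too many nonempty queues.** Let $Y(t)$ count the nonempty queues at the end of slot $t$. After the service in slot $t$, some number $n\ge(Y(t-1)-M)^+$ of queues remain nonempty. Given the past, $Y(t)$ has the law of $n+\mathrm{Bin}(K-n,1-e^{-\lambda/K})$, which is stochastically increasing in $n$. By induction, $Y(t)$ stochastically dominates the chain (5) with $(a,b)=(\lambda,M)$, started at zero.

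If $Y(t)>MD$, one of these queues receives no beam in the next $D$ slots, and $W(t+D)\ge D$. Hence

$$
p_\pi(D)\ge\nu_K^{\lambda,M}(Y>MD).
$$

Lemma 2 now gives (i). For (ii), assume $MD\ge(1+\delta)K$. We treat the two terms of $\Psi$ separately.

**A long fade.** Let $n=\lceil D/\log K\rceil$, so that $n\le2D/\log K$ for large $K$. Suppose user 1 receives a packet in each of the slots $t,\dots,t+n-1$. Suppose also that $\bar r_1<n/(n+D)$ in each of the slots $t,\dots,t+n+D-1$.

User 1 then receives less than $n$ packets of service in these slots, so $W(t+n+D-1)\ge D$. Since $n/(n+D)\ge1/(1+\log K)$, Lemma 1(a) gives

$$
p_\pi(D)\ge(1-e^{-\lambda/K})^n\big(a_1(1+\log K)^{-MN}\big)^{n+D}.
$$

Therefore

$$
\Gamma_\pi(D)\le MND\log\log K+O(D).\tag{11}
$$

**A burst spread over all users.** Fix $\eta\in(0,1)$ and put

$$
\bar c=\lceil(1+\eta)c\rceil,\qquad\Delta=\lceil\eta D\rceil,\qquad G=\lfloor(1+\eta)M(D+\Delta)\rfloor+1-K .
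$$

Choose integers $0\le\ell_k\le\lceil G/K\rceil$ with sum $G$. Let $\mathcal A$ be the event that each user $k$ receives exactly $n_k=1+\bar c\,\ell_k$ packets in the slots $t,\dots,t+\Delta-1$.

Each of these counts is Poisson with mean $\mu=\lambda\Delta/K$. It equals $n_k$ with probability at least $e^{-\mu}(\mu/n_k)^{n_k}$. Since $G+K\le5MD$, we have $n_k/\mu\le10M\bar c/(\lambda\eta)$.

Moreover, $K\le MD\le(2/\delta)(MD-K)$ and $G\le MD-K+3\eta MD+2M+1$. It follows that, as $S\to\infty$, uniformly in $K$ and $D$,

$$
\begin{aligned}
-\log\Pr(\mathcal A)&\le\lambda\Delta+(K+\bar cG)\log\frac{10M\bar c}{\lambda\eta}\\
&\le\big[(1+\eta)(1+6\eta/\delta)+o(1)\big](MD-K)\,c\log c .
\end{aligned}\tag{12}
$$

For a slot $t'$ and a beam $i$, let $\zeta_{t',i}$ be the least positive integer such that $r_k^i(t')\le\bar c\,\zeta_{t',i}$ for all $k\in\mathcal F(t')$. The channels of slot $t'$ are jointly independent of $\mathcal F(t')$ and the arrivals. By Lemma 1(b),

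$$
\mathbb E[\zeta_{t',i}-1\mid\mathcal A]\le\sum_{j\ge1}NS\exp\Big(-\frac{(\log S)^{(1+\eta)j}-1}{P}\Big)=o(1).
$$

Apply Markov's inequality to the sum of the variables $\zeta_{t',i}-1$. For large $S$, with conditional probability at least $1/2$,

$$
\sum_{t'=t}^{t+\Delta+D-1}\ \sum_{i=1}^M\zeta_{t',i}\le(1+\eta)M(D+\Delta)<K+G .
$$

To receive $n_k>\bar c\,\ell_k$ packets, user $k$ needs beams whose values $\zeta_{t',i}$ sum to at least $\ell_k+1$. All users together need $K+G$. So some packet of the burst is unfinished, and $W(t+\Delta+D-1)\ge D$.

Thus $p_\pi(D)\ge\Pr(\mathcal A)/2$. Taking $\eta$ small in (12) and combining with (11) proves (ii). ∎

## Appendix E: Proof of Theorem 2

(i) Fix $z\in(0,1)$ and $m>3M/z$. For any $D\ge zK/M$, apply (7) with

$$
w=\Big\lfloor\Big(\frac zM-\frac3m\Big)\frac Km\Big\rfloor .
$$

Then $d-w-2\tau\ge K/m^2-3$. Both $\theta_r$ and $\theta_e$ tend to infinity with $S$. Hence, for any fixed $C_1$, the last two terms of (7) are eventually below $e^{-C_1K}$.

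By Lemma 2, the first term is $\exp\{-K(\Phi_{\rho_m}(z_m)+o(1))\}$, where

$$
\rho_m=\frac{m\lambda}{(m-3)M},\qquad z_m=\Big(1-\frac3m\Big)\Big(z-\frac{3M}m\Big).
$$

As $m\to\infty$, we have $\Phi_{\rho_m}(z_m)\to\Phi(z)$. So, for every sufficiently large $m$ and then all sufficiently large $S$,

$$
\Gamma_\pi(D)\ge K(\Phi(z)-\delta/2)\qquad\text{for all }D\ge zK/M .
$$

This inequality is trivial for $z=0$. Partition $[0,1]$ into finitely many intervals on each of which $\Phi$ increases by at most $\delta/2$. Applying the inequality at their left endpoints proves (i).

(ii) Take $w=\lceil K/b\rceil$. The first term of (7) is then zero. If $MD\ge(1+\delta)K$, then

$$
m(d-w-2\tau)\ge D-\frac m{m-3}\,\frac KM-\frac{2K}m-4m\ge\Big(1-\frac{C_2}{m\delta}-o(1)\Big)\Big(D-\frac KM\Big),
$$

where $C_2$ depends only on $M$. Similarly,

$$
m(d-2\tau)\ge D-\frac{2K}m-3m\ge\Big(1-\frac{2M}m-o(1)\Big)D .
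$$

Finally, (4) gives

$$
\frac{\theta_r}m=\Big(1-\frac1m+o(1)\Big)Mc\log c,\qquad\frac{\theta_e}m=(1+o(1))\,MN\log\log K .
$$

All $o(1)$ terms are uniform in $K\ge S$ and in $D$. For every sufficiently large $m$ and then all sufficiently large $S$, (7) yields

$$
p_\pi(D)\le4e^{-(1-\delta/2)\Psi}\le e^{-(1-\delta)\Psi}.
$$

One sufficiently large multiple $m$ of $T$ serves for both parts. ∎

## Appendix F: Proof of Theorem 3

Put $n=MT+1$. For a set $U$ of users, let $\mathbf 1_U$ be the queue vector equal to one on $U$ and zero elsewhere.

**Step 1: Every $n$-set contains a user who is often passed over.** Start a block at $\mathbf 1_U$ with $|U|=n$. Consider the event that there are no arrivals in the first $T-1$ slots, and that all rates of the users in $U$ lie in $\{0\}\cup[1,\infty)$ throughout the block. By Lemma 1(c), this event has probability $e^{-\lambda(T-1)}\beta^{nT}$.

On this event, each packet is either completed or untouched. At most $MT$ users receive a beam, so the untouched packets belong to a nonempty subset of $U$. Hence there is a nonempty $Z(U)\subseteq U$ such that, with probability at least

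$$
2^{-n}e^{-\lambda(T-1)}\beta^{nT},
$$

the event occurs and exactly the packets of $Z(U)$ remain before the arrivals of the last slot. Fix a user $v(U)\in Z(U)$. By Definition 1, the same choices $Z(U)$ and $v(U)$ work in every block and after every history.

**Step 2: Pruning.** The scheduler need not treat users symmetrically. We handle this by the usual pruning of a hypergraph to one of large minimum codegree.

Let $\kappa=n^{-n}/4$, and start with all $n$-sets. Consider a pair $(k,Z)$ with $k\in Z$ and $|Z|<n$. If the number of remaining sets $U\supseteq Z$ with $v(U)=k$ is positive but smaller than $\kappa K^{n-|Z|}$, delete these sets. Repeat until no such pair exists.

Each pair is used at most once. The number of deleted sets is therefore at most

$$
\sum_{j=1}^{n-1}j\binom Kj\kappa K^{n-j}\le e\kappa K^n .
$$

Since $\binom Kn\ge(K/n)^n=4\kappa K^n$, the remaining family $\mathcal U$ has at least $\kappa K^n$ members. For every $U\in\mathcal U$,

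$$
\#\{U'\in\mathcal U:\ U'\supseteq Z(U),\ v(U')=v(U)\}\ge\kappa K^{n-|Z(U)|}.\tag{13}
$$

Indeed, the left side counts $U$ itself and so is positive. If $|Z(U)|<n$, the stopping rule gives (13). If $|Z(U)|=n$, then (13) holds because $\kappa\le1$.

**Step 3: One packet is passed over repeatedly.** Let $U'$ be counted in (13). Consider the event that the last slot of the block brings one packet to each user of $U'\setminus Z(U)$ and no other packet. Its probability is $e^{-\lambda}(\lambda/K)^{n-|Z(U)|}$. These events are disjoint for different $U'$, and they are independent of the event in Step 1. When we sum over $U'$, the powers of $K$ cancel. Put

$$
q=e^{-\lambda T}\beta^{nT}2^{-n}\kappa\min\{1,\lambda\}^n .
$$

Thus, from $\mathbf 1_U$ with $U\in\mathcal U$, the following has probability at least $q$: the packet of $v(U)$ is untouched, and the next block starts at some $\mathbf 1_{U'}$ with $U'\in\mathcal U$ and $v(U')=v(U)$.

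From the empty state, the next block starts at some $\mathbf 1_U$ with $U\in\mathcal U$ with probability at least $e^{-\lambda T}\kappa\lambda^n\ge q$. Following this by $\lceil D/T\rceil\le D$ blocks of the kind just described gives, for every block start $t$,

$$
\Pr\big(W(t+T-1+D)\ge D\big)\ge q^{D+1}\Pr(\mathbf Q(t)=0).\tag{14}
$$

**Step 4: The long-run average.** Let $t>D$. With probability $e^{-\lambda D}$, there are no arrivals in the slots $t-D,\dots,t-1$. In that case, either $\mathbf Q(t)=0$ or $W(t-1)\ge D$. Together with (14), this gives

$$
\Pr\big(W(t-1)\ge D\big)+\Pr\big(W(t+T-1+D)\ge D\big)\ge q^{D+1}e^{-\lambda D}.
$$

Averaging over the block starts yields $2T\,p_\pi(D)\ge q^{D+1}e^{-\lambda D}$. The theorem follows with $C=\lambda+2\log(1/q)+\log(2T)$. ∎
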